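# Tight Locality Gaps for the Prize-Collecting τ-Color Clustering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *prize-collecting τ-color clustering*, the facilities have τ colors, and a given number of each color is opened. A client pays either a penalty or the $q$-th power of its distance to an open facility. For $q=1$, Zhang, Guo, and Huang proved that local search with $2\tau$ swaps per color has locality gap at most $4\tau+1$. We determine when the dependence on τ can be removed, and what it becomes for other exponents. In an infinite-dimensional Banach space with finite Kottman constant κ, the gap of their algorithm is bounded independently of τ if and only if $\kappa^q<2$, and it is exponential in τ if and only if $\kappa^q>2$. For the means objective ($q=2$), the gap is $\Theta(9^\tau)$ in general metrics and $\Theta(\tau^2)$ in Euclidean spaces of unrestricted dimension. The lower bounds use no penalties and hold for every swap size. For sufficiently large swaps, we find the gap up to a constant factor in every such space, and show that for Euclidean means it is $(4/\pi^2+o(1))\tau^2$.

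**Keywords:** Clustering · Local search · Locality gap · Kottman constant

## 1 Introduction

The τ-color median problem is the version of $k$-median in which each of τ classes of facilities has its own budget. Hajiaghayi et al. [10] introduced the case $\tau=2$, and Krishnaswamy et al. [13] generalized it to matroid median, for which LP-rounding gives a constant ratio [13,14]. In the prize-collecting model of Charikar et al. [4], a client may be left unserved at a price.

Zhang et al. [15] studied the local search algorithm that exchanges up to $2\tau$ facilities of each color. They arranged their test swaps in layers and used each layer once more than the preceding one. This bounds the *locality gap*, the worst ratio of a local optimum to a global one, by $4\tau+1$. We ask whether the loss across the layers is real, whether it persists for geometric data, and whether the guarantee extends to squared distances. Earlier work leaves these questions open for three reasons.

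1). The lower bounds that we know for swaps involving all colors do not grow with τ. Friggstad and Zhang [8] proved a lower bound of $5+2/\rho$ for two colors and ρ swaps per color, which is tight as $\rho\to\infty$. The unbounded gap in [13] relies on exchanging fewer facilities than there are colors.

2). With one color, the exponent and the geometry affect only the constant. Multiple swaps give $3+\epsilon$ for $k$-median [2], $9+\epsilon$ for Euclidean $k$-means [11], and a constant for every fixed power of the distance [9]. They give approximation schemes in minor-free and doubling metrics [5,7].

3). The analyses in [8,10,15] reroute clients through one representative of each closed facility and use only the triangle inequality. They cannot distinguish one space from another.

### 1.1 Our Results

Fix $q\ge1$ and an infinite-dimensional real Banach space $X$. Let $\Gamma(\tau,\rho)$ be the locality gap over finite instances in $X$ when ρ facilities of each color may be exchanged. Taking $X=\ell_\infty$ gives all finite metrics, and taking $X=\ell_2$ gives Euclidean instances of unrestricted dimension. Hidden constants may depend on $X$ and $q$, but not on τ or ρ.

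The *finite Kottman constant* κ of $X$ is the supremum of all σ such that the unit ball contains arbitrarily large finite sets with pairwise distances at least σ. It satisfies $1<\kappa\le2$ [3,6]. It equals 2 for $\ell_1$ and $\ell_\infty$, and $\sqrt2$ for $\ell_2$. Define
$$\lambda=\kappa^q-1,\qquad W_\tau(\mu)=1+\mu+\dots+\mu^{\tau-1}.$$

**Theorem 1.** *For all $\tau,\rho\ge1$, we have $\Gamma(\tau,\rho)=\Omega(W_\tau(\lambda)^q)$, even without penalties. For $X=\ell_1$, the instances can be chosen to be tree metrics.*

This is the best lower bound that can hold for all swap sizes.

**Theorem 2.** *There is $\rho_0=\rho_0(X,\tau)$ such that, for all $\rho\ge\rho_0$,*
$$\Gamma(\tau,\rho)=\Theta(W_\tau(\lambda)^q)=\begin{cases}\Theta(1)&\text{if }\kappa^q<2,\\ \Theta(\tau^q)&\text{if }\kappa^q=2,\\ \Theta\big((\kappa^q-1)^{q\tau}\big)&\text{if }\kappa^q>2.\end{cases}$$

The swap size used in [15] already gives the same threshold and the same exponential rate.

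**Theorem 3.** *Let $\rho\ge2\tau$.*

*(i) In general metrics, $\Gamma(\tau,\rho)=\Theta(W_\tau(2^q-1)^q)$.*

*(ii) For $X=\ell_2$ and $q=2$, $\Gamma(\tau,\rho)=\Theta(\tau^2)$.*

*(iii) For every $X$ and every fixed $\epsilon>0$, $\Gamma(\tau,\rho)=O_\epsilon(W_\tau(\lambda+\epsilon)^q)$.*

The algorithm of [15] therefore has the following gaps. The upper bound $O(\tau)$ is the one proved in [15].

| | Median ($q=1$) | Means ($q=2$) |
|---|---|---|
| General metrics, and also trees | $\Theta(\tau)$ | $\Theta(9^\tau)$ |
| Euclidean, unrestricted dimension | $\Theta(1)$ | $\Theta(\tau^2)$ |

For the median objective, $4\tau+1$ can be replaced by a constant exactly when $\kappa<2$. These are the *P-convex* spaces of Kottman [12], which include all uniformly convex spaces. Euclidean means lies exactly at the threshold, and there we also find the leading constant.

**Theorem 4.** *Let $X=\ell_2$, $q=2$, and $\tau\to\infty$. Then $\Gamma(\tau,\rho)\ge(4/\pi^2-o(1))\tau^2$ for every $\rho\ge1$, and $\Gamma(\tau,\rho)\le(4/\pi^2+o(1))\tau^2$ for $\rho\ge10^\tau$.*

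These theorems concern local optima. They are not hardness results for the underlying problems.

### 1.2 Our Techniques

Our instances are built from stars, and they can be viewed as a many-layer relative of the two-color example in [8]. The center of a star has color $t$ and its many leaves have color $t+1$. Closing the center multiplies the distances of almost all its clients by about κ. The loss is thus λ times the gain available at the leaves, so each layer can protect a layer that is λ times as expensive. One reversed star links color τ back to color 1.

The upper bounds start from the nearest-facility map of [9], the representatives of [10], and the layers with increasing multiplicities of [15]. We replace a single representative by a small net, which reduces the loss per layer from $2^q-1$ to nearly λ. A test swap then becomes a tree, and we give two ways to keep its width below $2\tau$. For Theorem 4, a random matching ensures that two given facilities are rarely closed together.

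## 2 Preliminaries

**Definition 1 (prize-collecting τ-color clustering).** *An instance has a finite set $\mathcal C$ of clients with penalties $p(j)\in[0,\infty]$, a finite set of facilities with colors in $\{1,\dots,\tau\}$, and positive integers $k_1,\dots,k_\tau$. Clients and facilities are located in $X$ and may share locations. A feasible solution $\mathcal S$ contains exactly $k_t$ facilities of each color $t$, and its cost is*
$$\Phi(\mathcal S)=\sum_{j\in\mathcal C}\min\{d(j,\mathcal S)^q,\ p(j)\}.$$

An instance is *without penalties* if every $p(j)$ is infinite. Let $OPT$ be the minimum cost.

**Definition 2 (locality gap).** *A feasible solution is a ρ-local optimum if no cheaper feasible solution is obtained by exchanging at most ρ facilities of each color. The gap $\Gamma(\tau,\rho)$ is the least $\gamma\ge1$ such that $\Phi(\mathcal S)\le\gamma\cdot OPT$ for every ρ-local optimum $\mathcal S$ of every instance.*

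The algorithm of [15] starts from an arbitrary solution, so it can return any $2\tau$-local optimum. We use three geometric facts, of which the first two are standard.

**Proposition 1.** *For $1<\kappa'<\kappa$ and every $n\ge2$, there are unit vectors $e_1,\dots,e_n\in X$ with pairwise distances at least $\kappa'$.*

*Proof.* Take $n$ such points in the unit ball. None is zero, since $\kappa'>1$. For two of them, $a$ and $b$, the convex function $s\mapsto\|sa-b\|$ is larger at 1 than at 0, so it increases for $s\ge1$. Hence the points can be normalized one at a time. □

**Proposition 2.** *For every $m$, there are unit vectors $e'_1,\dots,e'_m\in X$ with $\|ye'_i-e'_l\|\ge1$ for all $i\ne l$ and all real $y$.*

*Proof.* By Auerbach's lemma, an $m$-dimensional subspace has a basis of unit vectors whose coordinate functionals have norm 1. Apply the $l$-th functional. □

**Proposition 3.** *For $0<\epsilon\le1$, there is $h=h(X,\epsilon)$ such that every finite nonempty family $V$ in $X$ has a subfamily $N$ with $1\le|N|\le h$ and $d(v,N)\le(\kappa+\epsilon)\|v\|$ for all $v\in V$.*

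*Proof.* Put into $N$ a point of minimum norm $r$. It serves every $v$ with $\|v\|\ge r/\epsilon$, because $\kappa\ge1$.

Let $\zeta=(\kappa+\epsilon)/(\kappa+\epsilon/2)$. The remaining points lie in a number of shells $R\le\|v\|<\zeta R$ that is bounded in terms of κ and ε. From each shell, add a maximal subfamily with pairwise distances at least $(\kappa+\epsilon)R=(\kappa+\epsilon/2)\zeta R$. By maximality it serves the shell. By the definition of κ, its size is bounded in terms of $X$ and ε. □

## 3 Analysis

### 3.1 A Family of Expensive Local Optima

Let $\tau\ge2$ and $y_1,\dots,y_\tau\in[0,1/3]$, with $y_\tau>0$. Define
$$g_t=(1-y_t)^q-y_t^q,\qquad c_t=\begin{cases}(\kappa-y_t)^q-(1-y_t)^q&\text{if }t<\tau,\\ 1-(1-y_\tau)^q&\text{if }t=\tau,\end{cases}\qquad R_t=\frac{c_t}{g_t}.$$
Note that $3^{-q}\le g_t\le1$ and $R_\tau>y_\tau$.

**Lemma 1.** *Suppose that $G_0,\dots,G_\tau>0$ satisfy $G_0=G_\tau$ and $G_{t-1}<R_tG_t$ for $1\le t\le\tau$. Then, for every ρ and without penalties,*
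$$\Gamma(\tau,\rho)\ \ge\ \frac{\sum_{t=1}^\tau G_t}{\sum_{t=1}^\tau G_t\,y_t^q/g_t}.\tag{1}$$
*For $X=\ell_2$ and $q=2$, this also holds with $c_t=1$ for all $t<\tau$.*

*Proof.* The assumed inequalities are strict. We may therefore replace κ in $c_t$ by some $\kappa'\in(1,\kappa)$ and, by continuity, assume that the numbers $w_t=G_t/g_t$ are rational. We use weighted clients, which after scaling can be replaced by coincident unweighted clients.

Let $n$ be large, and set $k_t=n^{t-1}$. The facilities form two disjoint feasible solutions $\mathcal S$ and $\mathcal O$, placed as follows.

- For $t<\tau$, layer $t$ consists of $n^{t-1}$ stars. The center of each star is an $\mathcal S$-facility of color $t$. Relative to the center, there is an $\mathcal O$-facility of color $t+1$ at $e_i$ and a client of weight $w_t/n^t$ at $(1-y_t)e_i$, for $1\le i\le n$.
- Layer τ is one star, whose center is the $\mathcal O$-facility of color 1. Relative to the center, there is an $\mathcal S$-facility of color τ at $e'_i$ and a client of weight $w_\tau/n^{\tau-1}$ at $y_\tau e'_i$, for $1\le i\le n^{\tau-1}$.

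The vectors come from Propositions 1 and 2. Translate the stars so that points of different stars are at distance at least 2.

A client of layer $t$ is at distance $1-y_t$ from its own $\mathcal S$-facility and $y_t$ from its own $\mathcal O$-facility. Every other facility costs it at least $(1-y_t)^q+c_t$ per unit of weight. For $X=\ell_2$ and $q=2$, orthonormal vectors $e_i$ give this bound with $c_t=1$ for $t<\tau$. Hence
$$\Phi(\mathcal S)=\sum_tw_t(1-y_t)^q\ge\sum_tG_t,\qquad OPT\le\sum_tw_ty_t^q.$$

It remains to show that $\mathcal S$ is a ρ-local optimum. A client gains only if its own $\mathcal O$-facility is opened. So opening a facility of color $t$ saves at most $G_{t-1}/n^{t-1}$. This includes $t=1$, since $G_0=G_\tau$.

Consider a swap whose smallest changed color is $t$, and suppose that it exchanges $a\ge1$ facilities of that color.

If $t=\tau$, the center of the last star stays closed. Thus $a$ of its clients have neither of their own facilities open, and the cost increases by at least $a(R_\tau G_\tau-G_{\tau-1})/n^{\tau-1}>0$.

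If $t<\tau$, each of the $a$ closed centers has at least $n-\rho$ clients whose own $\mathcal O$-facilities stay closed. The cost increases by at least
$$\frac{a(n-\rho)R_tG_t}{n^t}-\frac{aG_{t-1}}{n^{t-1}}-\rho\sum_{t'>t}\frac{G_{t'-1}}{n^{t'-1}}
=\frac{a(R_tG_t-G_{t-1})-O(1/n)}{n^{t-1}},$$
where all parameters other than $n$ are fixed. This is positive for large $n$. □

*Proof (of Theorem 1).* Since $\Gamma\ge1$, we may assume that $\lambda\ge1$ and that τ exceeds a constant.

Suppose that $\lambda>1$. Set $y_t=0$ for $t<\tau$, and $y_\tau=\lambda^{1-\tau}$. Then $P=\prod_tR_t>\lambda^{\tau-1}y_\tau=1$. The numbers given by $G_\tau=1$ and $G_{t-1}=R_tG_t/P^{1/\tau}$ satisfy the hypotheses of Lemma 1. So
$$\Gamma(\tau,\rho)\ge g_\tau/y_\tau^q\ge(\lambda^{\tau-1}/3)^q=\Omega(W_\tau(\lambda)^q).$$

Suppose that $\lambda=1$. For $t<\tau$,
$$R_t\ge\Big(\frac{\kappa-y_t}{1-y_t}\Big)^q-1\ge\big(\kappa+(\kappa-1)y_t\big)^q-1\ge1+(\kappa-1)y_t.$$
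Let $b=3\cdot2^q/(\kappa-1)$ and $i_t=\tau-t+b$. Set $G_t=i_t^q$ for $0\le t<\tau$, and $y_t=b/(3i_t)$ for $1\le t<\tau$. By convexity,
$$G_{t-1}/G_t=(1+1/i_t)^q<1+2^q/i_t\le R_t\qquad(1\le t<\tau).$$
Set $G_\tau=G_0$ and $y_\tau=G_{\tau-1}/G_0$, which is at most $1/3$ for large τ. The last hypothesis of Lemma 1 follows from $R_\tau>y_\tau$. The numerator of (1) is $\Omega(\tau^{q+1})$, and the denominator is at most $3^q\big(\tau(b/3)^q+(b+1)^q\big)=O(\tau)$. So $\Gamma(\tau,\rho)=\Omega(\tau^q)$.

In $\ell_1$, use a new coordinate direction for each leaf and for the translation of each star. The resulting instance is a tree metric. □

*Proof (of the lower bound in Theorem 4).* We use Lemma 1 with $R_t=1/(1-2y_t)$ for $t<\tau$. Let
$$\theta=\frac{\pi}{2(\tau+\sqrt\tau)},\qquad F_t=\cos(t\theta).$$
Then $F_{\tau-1}=\Theta(\tau^{-1/2})$. Set $G_t=F_t^2$ for $0\le t<\tau$, and $y_t=1-F_t/F_{t-1}$ for $1\le t<\tau$. Set $G_\tau=1$ and $y_\tau=G_{\tau-1}=O(1/\tau)$.

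All $y_t$ are positive and uniformly $O(\tau^{-1/2})$, so $g_t=1-o(1)$. The hypotheses of Lemma 1 follow from $(1-y_t)^2>1-2y_t$ and $R_\tau>y_\tau$. The numerator of (1) is $(1/2+o(1))\tau$. For $t<\tau$, we have
$$G_ty_t^2\le(F_{t-1}-F_t)^2\le\theta^2\sin^2(t\theta).$$
So the denominator is at most $(1/2+o(1))\tau\theta^2+O(\tau^{-2})$. The ratio is at least $(1-o(1))\theta^{-2}=(4/\pi^2-o(1))\tau^2$. □

### 3.2 A Layered Family of Test Swaps

From now on, $\mathcal S$ is a ρ-local optimum of an arbitrary instance, and $\mathcal O$ is an optimal solution. A facility that lies in both is treated as two copies. Swaps of at most ρ copies per color still cannot reduce the cost, since any shortage can be filled with members of $\mathcal S$.

We call the members of $\mathcal O$ *nodes*. For a node $v$, let $\varphi(v)$ be a nearest facility in $\mathcal S$, and let $r_v=d(v,\varphi(v))$. Given a color-preserving bijection $\psi:\mathcal O\to\mathcal S$, the *parent* of $v$ is $f(v)=\psi^{-1}(\varphi(v))$.

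**Definition 3 (layering).** *A layering consists of such a bijection ψ, a numbering of the colors by $1,\dots,\tau$, and disjoint sets of nodes called root blocks. A node in a root block is a root and has layer $t(v)=0$. The layer $t(v)$ of any other node is its color. We require that $f$ maps each root block into itself, and that $t(f(v))<t(v)$ for every non-root $v$.*

**Lemma 2.** *There is a layering in which every root block is a cycle of $f$ whose nodes have distinct colors.*

*Proof.* Initially all facilities are unmatched. Form a digraph on the colors, with loops allowed. It has an arc from the color of $\varphi(v)$ to the color of $v$ whenever both facilities are unmatched.

A simple directed cycle gives nodes $v_1,\dots,v_l$ of distinct colors such that $\varphi(v_{i+1})$ has the color of $v_i$, with indices modulo $l$. Set $\psi(v_i)=\varphi(v_{i+1})$, make these nodes a root block, and repeat.

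When the digraph is acyclic, number the colors in topological order and complete ψ arbitrarily within each color. For a non-root $v$, the facility $\varphi(v)$ is either matched to a root or has an earlier color than $v$. □

The *children* of $u$ are the non-roots with parent $u$, and we denote their set by $ch(u)$. If it is nonempty, let $\eta(u)$ be a child with minimum $r_v$. Then
$$d(v,\eta(u))\le2r_v\qquad\text{for all }v\in ch(u).\tag{2}$$

A set $Z$ of nodes describes the feasible swap that opens $Z$ and closes $\psi(Z)$. Its *width* is its largest number of nodes of one color. A *test swap* is grown from a root block, in which case it is a *root swap*, or from a single non-root. For each of its nodes $u$ that has children, a *rule* chooses a nonempty set $B\subseteq ch(u)$ to add.

Layers increase along downward paths. So the number of non-roots of one color in a test swap is at most its number of leaves. In particular, with the layering of Lemma 2, a root swap that always chooses a single child has width at most $\tau+1\le2\tau$.

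Given a rule and numbers $1\le x_0\le\dots\le x_\tau=M$, we assign weights to test swaps. Start a swap of weight $x_0$ at each root block. Then process the non-roots in order of layer. At $v$, start a swap whose weight raises the total weight of the swaps containing $v$ to $x_{t(v)}$. This weight is nonnegative, since every earlier swap containing $v$ also contains $f(v)$. A randomized rule divides the weight of a swap among its outcomes according to their probabilities. The construction gives the following.

**Proposition 4.** *The test swaps containing a node $u$ have total weight $x_{t(u)}$, of which at most $x_0$ comes from root swaps.*

### 3.3 An Upper Bound on the Total Change in Cost

For a client $j$, let $s_j$ and $o_j$ be nearest facilities in $\mathcal S$ and $\mathcal O$, at distances $S_j$ and $O_j$. Let $\sigma_j$ and $\omega_j$ be the costs of $j$ in these solutions. Let $\Delta_j$ be the weighted sum, over all test swaps, of the change in the cost of $j$. If all widths are at most ρ, then $\sum_j\Delta_j\ge0$.

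Let $D=\{j:\ S_j^q\le p(j)\text{ and }O_j^q\le p(j)\}$ be the set of clients served in both solutions.

**Lemma 3.** *For $j\notin D$, we have $\Delta_j\le M\omega_j-\sigma_j$.*

*Proof.* If $O_j^q>p(j)$, then $\omega_j=p(j)\ge\sigma_j$. The cost of $j$ rises only when $s_j$ is closed, and then by at most $\omega_j-\sigma_j$. So $\Delta_j\le M(\omega_j-\sigma_j)$.

Otherwise $\sigma_j=p(j)\ge\omega_j$. The cost never rises, and it is at most $\omega_j$ when $o_j$ is opened. So $\Delta_j\le\omega_j-\sigma_j$. □

Let $m_v=|\{j\in D:o_j=v\}|$, $a_v=m_vr_v^q$, and $A_u=\sum_{v\in ch(u)}a_v$. The *loss* of choosing $B$ at $u$ is
$$L_u(B)=\sum_{v\in ch(u)\setminus B}m_v\big(d(v,B)^q-r_v^q\big).$$
Let $\bar L_u$ be its weighted average over the test swaps containing $u$, with $\bar L_u=0$ if $u$ has no children.

For parameters $0\le\mu\le3^q-1$ and $K\ge2^q$, use the weights
$$x_0=1,\qquad x_1=K,\qquad x_{t+1}=\max\{x_t,\ \mu x_t+1\}\quad(t\ge1).\tag{3}$$
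By induction, $M\le KW_\tau(\mu)$.

**Lemma 4.** *Suppose that, with the weights (3), a rule chooses $\{\eta(u)\}$ at each root $u$ with children, satisfies $\bar L_u\le\mu A_u$ at each non-root $u$, and produces only swaps of width at most ρ. Then*
$$\Phi(\mathcal S)\le\big(q\,9^qK\,W_\tau(\mu)\big)^q\cdot OPT.$$

*Proof.* Let $\alpha=\Phi(\mathcal S)^{1/q}$ and $\beta=OPT^{1/q}\le\alpha$. Fix $j\in D$ and a test swap $Z$. Write $v=o_j$ and $u=f(v)$, and note that $|r_v-S_j|\le O_j$.

If $u\in Z$ and $v\notin Z$, then $v$ is not a root, so $B=Z\cap ch(u)$ is nonempty. Put $\xi=d(v,B)$ in this case, and $\xi=0$ otherwise. We reconnect $j$ as follows.

| Case | New facility | Bound on the change | Main term |
|---|---|---|---|
| $v\in Z$ | $v$ | $O_j^q-S_j^q$ | $-r_v^q$ |
| $v\notin Z$, $u\in Z$ | nearest in $B$ | $(O_j+\xi)^q-S_j^q$ | $\xi^q-r_v^q$ |
| $u,v\notin Z$, $s_j$ closed | $\varphi(v)$ | $(S_j+2O_j)^q-S_j^q$ | $0$ |

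In the remaining case the cost of $j$ does not rise.

*Main terms.* Their weighted sum over all $j\in D$ and all test swaps is
$$-\sum_vx_{t(v)}a_v+\sum_ux_{t(u)}\bar L_u\ \le\ -\sum_va_v.$$
To see the inequality, consider the coefficient of $a_v$. A root $v$ has $x_{t(v)}=1$. For a child of a root, use (2) and $x_{t(v)}-(2^q-1)\ge1$. For a child of a non-root $u$, use $x_{t(v)}-\mu x_{t(u)}\ge1$. By convexity and Hölder's inequality,
$$\sum_va_v\ge\sum_{j\in D}\big(S_j^q-qO_jS_j^{q-1}\big)\ge\sum_{j\in D}\sigma_j-q\beta\alpha^{q-1}.$$

*Errors.* By the mean value theorem, the bound in each row exceeds the main term by at most $2qO_j(2O_j+S_j+\xi)^{q-1}$. Give each pair $(j,Z)$ covered by the table the weight of $Z$, and let $\|\cdot\|_q$ be the weighted $q$-norm on these pairs.

Each client has total weight at most $3M$. Hence $\|O_j\|_q\le(3M)^{1/q}\beta$ and $\|2O_j+S_j\|_q\le(3M)^{1/q}\,3\alpha$. Also,
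$$\|\xi\|_q^q\le\sum_ux_{t(u)}(\bar L_u+A_u)\le3^qM\sum_{j\in D}(S_j+O_j)^q\le M(6\alpha)^q.$$
By the inequalities of Minkowski and Hölder, the total error is at most $6qM\beta(9\alpha)^{q-1}$.

Combining these estimates with Lemma 3 and $\sum_j\Delta_j\ge0$ gives
$$\alpha^q\le M\beta^q+q\beta\alpha^{q-1}+6qM\beta(9\alpha)^{q-1}\le q\,9^qM\beta\alpha^{q-1}.$$
Hence $\alpha\le q9^qM\beta$. □

### 3.4 Choosing the Rules

We use the layering of Lemma 2, and every rule below chooses $\{\eta(u)\}$ at roots. Unless stated otherwise, $K=2^q$. Let $N_u$ be the set given by Proposition 3 for $ch(u)$, with the origin at $\psi(u)$. It satisfies
$$L_u(N_u)\le\big((\kappa+\epsilon)^q-1\big)A_u.\tag{4}$$
The lower bounds in Theorems 2 and 3 follow from Theorem 1, so we prove only the upper bounds.

*Proof (of Theorem 2).* Let $\epsilon=1/\tau$, and choose $N_u$ at every non-root with children. All widths are at most $\rho_0=\tau h^\tau+1$. Lemma 4 applies with $\mu=(\kappa+1/\tau)^q-1=\lambda(1+O(1/\tau))$. For this value, $W_\tau(\mu)\le(\mu/\lambda)^\tau W_\tau(\lambda)=O(W_\tau(\lambda))$. □

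*Proof (of Theorem 3(i)).* Always choose $\{\eta(u)\}$. All widths are at most $\tau+1$. By (2), Lemma 4 applies with $\mu=2^q-1$. □

For Euclidean means we need $\mu=1$ with narrow swaps. The next lemma shows that it suffices to choose one child half of the time and three children otherwise.

**Lemma 5.** *Let $X=\ell_2$, $q=2$, and $ch(u)\ne\emptyset$. There are $b_u\in B_u\subseteq ch(u)$ with $|B_u|\le3$ and $L_u(\{b_u\})+L_u(B_u)\le2A_u$.*

*Proof.* Put the origin at $\psi(u)$. Every nonempty $V\subseteq ch(u)$ contains a point $b$ with
$$\sum_{v\in V}m_v\|v-b\|^2\le2\sum_{v\in V}a_v.\tag{5}$$
This is the usual sampling bound (see [1]): if $b$ is drawn with probability proportional to $m_b$, the expectation is $2\sum a_v-2\|\sum m_vv\|^2/\sum m_v$. If all $m_v$ vanish, any point works.

Let $b_u$ satisfy (5) for $V=ch(u)$. Then $L_u(\{b_u\})\le A_u+a_{b_u}$. If $u$ has at most two children, take $B_u=ch(u)$, which has loss 0.

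Otherwise, let $w$ maximize $a_w$ over $ch(u)\setminus\{b_u\}$, and let $b$ satisfy (5) for $V=ch(u)\setminus\{b_u,w\}$. For $B_u=\{b_u,w,b\}$,
$$L_u(B_u)\le\sum_{v\in V}a_v+a_b\le\sum_{v\in V}a_v+a_w=A_u-a_{b_u}.\qquad\square$$

*Proof (of Theorem 3(ii)).* The *spine* of a swap started at a non-root $v$ is the path $v,b_v,b_{b_v},\dots$. Root swaps have no spine. We maintain the following invariant at each non-root $u$: the swaps that contain $u$ off their spine have weight at most $x_{t(u)}/2$.

Given the invariant at a node $u$ with children, select weight exactly $x_{t(u)}/2$ among the swaps with $u$ on their spine. These choose $B_u$, and all others choose $\{b_u\}$. By Lemma 5, $\bar L_u\le A_u$.

The invariant holds at a child of a root, which inherits weight at most $1\le x_1/2$. It passes from $u$ to $b_u$, which inherits only the off-spine weight of $u$ as off-spine weight. It passes to every other child of $u$, since such a child inherits total weight at most $x_{t(u)}/2$.

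A spine has at most $\tau-1$ nodes with children, and each adds at most two unbranched paths. So these swaps have at most $2\tau-1$ leaves. Root swaps have width at most $\tau+1$. Lemma 4 with $\mu=1$ gives $\Gamma(\tau,\rho)=O(\tau^2)$. □

*Proof (of Theorem 3(iii)).* It suffices to prove the bound $O_\epsilon(W_\tau(\mu)^q)$ for $0<\epsilon\le1/2$ and $\mu=(\kappa+\epsilon)^q-1+\epsilon$, since this μ tends to λ as $\epsilon\to0$. Let $\delta=(\epsilon/4)(\epsilon/2)^q$ and $K=1/\delta$. Choose an integer ν with $(1-\delta)^\nu\le\delta$.

Call a non-root $u$ a *fork* if it has a child $\eta'(u)\ne\eta(u)$ with $\epsilon\,r_{\eta'(u)}<r_{\eta(u)}$. At any other non-root with children, choose $\{\eta(u)\}$. Each child $v$ is then within $(1+\epsilon)r_v$ of the chosen one, so $\bar L_u\le\mu A_u$.

A swap is *exhausted* at $u$ if it is a root swap or contains at least ν forks strictly above $u$. At a fork, make the following choice with fresh randomness.

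- With probability δ, choose $\{\eta(u)\}$.
- With probability δ, choose $\{\eta'(u)\}$.
- Otherwise, choose $\{\eta(u)\}$ if the swap is exhausted, and $N_u$ if it is not.

Each child of a fork is thus chosen with probability at most $1-\delta$. Suppose that $u$ has at least ν forks above it, and let $w$ be the ν-th nearest. A non-root swap that is exhausted at $u$ contains $w$ and passes through ν forks to reach $u$. Such swaps therefore have weight at most $(1-\delta)^\nu x_{t(w)}\le\delta x_{t(u)}$. Root swaps contribute at most $1\le\delta x_{t(u)}$.

Consequently, at a fork, all but a $4\delta$ fraction of the weight chooses $N_u$. Both $\eta(u)$ and $\eta'(u)$ are within $(2/\epsilon)r_v$ of every child $v$. By (4),
$$\bar L_u\le\big((\kappa+\epsilon)^q-1+4\delta(2/\epsilon)^q\big)A_u=\mu A_u.$$

Root swaps have width at most $\tau+1$. Any other swap branches at most ν times along each downward path, so it has at most $h^\nu$ leaves. If $2\tau\ge h^\nu$, Lemma 4 applies. Otherwise τ is bounded in terms of $X$, $q$, and ε, and part (i) bounds the gap by a constant. □

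### 3.5 The Leading Constant for Euclidean Means

We now prove the upper bound in Theorem 4. Let $X=\ell_2$ and $q=2$. Fix $0<\epsilon<1/2$, and let τ be large. Hidden constants in this section may depend on ε. In place of (3), use
$$\Lambda=\frac{\tau}{\pi/2-2\epsilon},\qquad x_0=\frac{\epsilon\Lambda}{10},\qquad x_t=\Lambda\tan\Big(\epsilon+\frac t\Lambda\Big)\quad(1\le t\le\tau).$$
All weights are $\Theta(\tau)$, and $x_1\ge10x_0$. The convexity of the tangent and $x_0\le\Lambda\tan\epsilon$ give
$$x_{t+1}-x_t\ge1+x_t^2/\Lambda^2\qquad(0\le t<\tau).\tag{6}$$

We modify the layering of Lemma 2. Let $T=\lceil3^\tau M/x_0\rceil$. While some color has between 1 and $T$ non-roots, move these nodes and all their iterates under $f$ into one special root block. This block absorbs every original block that it meets. Each color is processed at most once, so the special block has at most $2\tau^2T$ nodes.

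Next, resample ψ on the non-roots, uniformly and independently within each color. Every outcome is a layering, because $t(f(v))$ depends only on the color of $\varphi(v)$ and on whether $\varphi(v)$ is matched to a root.

Call $j\in D$ *regular* if $o_j$ is a non-root and $s_j=\varphi(o_j)$. Let $J_u$ be the set of regular clients with $o_j\in ch(u)$.

**Lemma 6.** *If $ch(u)\neq\emptyset$, there is $B\subseteq ch(u)$, depending only on $\psi(u)$, such that $\eta(u)\in B$, $|B|\le3$, and*
$$\sum_{j\in J_u:\ o_j\notin B}\big(d(j,B)^2-S_j^2\big)\le\sum_{j\in J_u}\Big(S_j^2+2S_jO_j+\tfrac32O_j^2\Big).$$

*Proof.* If $u$ has only one child, take $B=\{\eta(u)\}$. Otherwise, put the origin at $\psi(u)$, and let $a'_v$ be the sum of $S_j^2$ over the clients $j\in J_u$ with $o_j=v$. Let $w$ maximize $a'_w$ over $ch(u)\setminus\{\eta(u)\}$, and let $J=\{j\in J_u:o_j\notin\{\eta(u),w\}\}$. If $J$ is empty, take $B=\{\eta(u),w\}$.

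Otherwise, draw $j'\in J$ uniformly and let $b=o_{j'}$. We have $\|j\|=S_j$ for $j\in J$, and $-2\langle y,z\rangle\le\|y-z\|^2/2$ for all vectors $y,z$. With the Cauchy–Schwarz inequality, this gives
$$\mathbb E\sum_{j\in J}\big(\|j-b\|^2-S_j^2\big)=\sum_{j\in J}\|o_j\|^2-\frac2{|J|}\Big\langle\sum_{j\in J}j,\sum_{j\in J}o_j\Big\rangle\le\sum_{j\in J}\Big((S_j+O_j)^2+\tfrac12O_j^2\Big).$$
Fix $b$ that meets this bound, and let $B=\{\eta(u),w,b\}$. Dropping the clients with $o_j=b$ increases the sum on the left by at most $a'_b\le a'_w$. The clients with $o_j=w$ pay for this on the right-hand side of the lemma. □

Our rule chooses this set $B$ at every node with children, including roots. Non-root swaps have width at most $3^\tau$. Root swaps have at most $2\tau^2T\cdot3^{\tau+1}=O(\tau^29^\tau)$ nodes. For large τ, all widths are therefore at most $10^\tau$.

**Lemma 7.** *For distinct $s,s'\in\mathcal S$, the test swaps closing both have expected weight at most $2x_0$.*

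*Proof.* Root swaps contribute at most $x_0$. Other swaps contribute only if both facilities are matched to non-roots. Assume this, and let the color $c$ of $s'$ be at least that of $s$. A non-root swap closing both must start at a color smaller than $c$.

Condition on $\psi^{-1}(s)$ and on the restriction of ψ to colors smaller than $c$. This determines the weights of the swaps started at those colors, and their nodes of color at most $c$. Those that close $s$ have total weight at most $M$, and each has at most $3^\tau$ nodes of color $c$. The node $\psi^{-1}(s')$ is still uniform among at least $T$ nodes. So the expected contribution is at most $3^\tau M/T\le x_0$. □

We now sum the changes in cost. Fix ψ and a node $u$ with children, and let $t=t(u)$. A client of $J_u$ can lose only in swaps containing $u$. By Lemma 6 and (6),
$$\begin{aligned}\sum_{j\in J_u}\Delta_j&\le\sum_{j\in J_u}\Big(x_{t(o_j)}(O_j^2-S_j^2)+x_t\big(S_j^2+2S_jO_j+\tfrac32O_j^2\big)\Big)\\
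&\le\sum_{j\in J_u}\Big(-S_j^2-\frac{x_t^2}{\Lambda^2}S_j^2+2x_tS_jO_j+\tfrac52MO_j^2\Big)\\
&\le\sum_{j\in J_u}\Big(-S_j^2+\big(\Lambda^2+\tfrac52M\big)O_j^2\Big).\end{aligned}$$

Next, let $j\in D$ be a client that is not regular. Its cost changes by at most $O_j^2-S_j^2$ when $o_j$ is opened. Otherwise it can rise only if $s_j$ is closed, and there are two cases.

- If $\varphi(o_j)$ stays open, the rise is at most $(S_j+2O_j)^2-S_j^2$. These swaps have weight at most $M$.
- If $\varphi(o_j)$ is closed, (2) bounds the rise by $(2S_j+3O_j)^2-S_j^2$. This cannot happen when $o_j$ is a root. Otherwise $s_j\ne\varphi(o_j)$, and by Lemma 7 these swaps have expected weight at most $2x_0\le x_{t(o_j)}/5$.

Since $x_0$ and $M$ are both $\Theta(\tau)$, for large τ we get
$$\mathbb E\,\Delta_j\le-\tfrac25x_0S_j^2+O(M)\big(S_jO_j+O_j^2\big)\le-S_j^2+O(\tau)\,O_j^2.$$

Lemma 3 covers the clients outside $D$. Adding the three bounds gives
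$$0\le\mathbb E\sum_j\Delta_j\le-\Phi(\mathcal S)+\big(\Lambda^2+O(\tau)\big)OPT.$$
Letting $\tau\to\infty$ and then $\epsilon\to0$ yields $\Gamma(\tau,\rho)\le(4/\pi^2+o(1))\tau^2$ for $\rho\ge10^\tau$. This completes the proof of Theorem 4. □
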